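\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage{thmtools,thm-restate}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,style=definition]{definition}
\declaretheorem[name=Example,style=definition]{example}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Leh}{\mathscr{L}}
\newcommand{\Fib}{\operatorname{Fib}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eqdef}{\coloneqq}

\begin{document}

\title{Winding of the Lehmer Curve and the Structure of Its Fibers}
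\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lehmer curve of a measure on the positive half-line is the ratio of its moments at the orders $s$ and $s-1$. A curve of subgeometric growth determines the measure up to a factor, and it was left open whether geometric growth always destroys uniqueness. We show that it does not, and we describe the fiber of every curve defined on an open interval. The description depends on a number $w\in[0,\infty]$ determined by the curve. For curves of at most geometric growth on the whole line, $w$ counts the turns made about the origin along vertical lines, corrected for zeros. If $w<1$, the measure is determined up to a factor. If $w\ge1$, the measures sharing the curve are exactly the nonnegative combinations, subject to an explicit coefficient bound, of the branches of one analytic function continued at most $w$ times around the origin. When the law of $\log X$ dominates a multiple of its Chernoff envelope, as it does if it is log-concave and the growth is at most geometric, the fiber has dimension exactly $2\lfloor w\rfloor$ unless $w$ is a positive integer. For these laws the frontier of identifiability is therefore one full turn. Without such a hypothesis, every nonempty metrizable compact convex set occurs as a fiber.
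\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}
%=====================================================================

The moments of a positive random variable, taken at all real orders in an interval, determine its law. Their ratios at orders one unit apart need not, because a factor of period one cancels from every ratio. Such a factor usually turns a moment function into something that is no longer a moment function, and then nothing is lost. The inversion problem is to say which factors survive, for which laws, and what the resulting laws look like.

This paper treats that problem for the Lehmer transform $\Leh_\mu(s)=\int x^s\dd\mu\big/\int x^{s-1}\dd\mu$, whose statistical theory was developed by Ataei~\cite{ataei2026}; see also~\cite{ataeivinogradov}. Following the log-convexity theory of Krull and Webster~\cite{webster1997}, Ataei shows that the curve determines $\mu$ up to a factor when $\Leh_\mu(s+1)/\Leh_\mu(s)\to1$. In the other direction, he obtains nontrivial fibers from imaginary periods of the curve, a mechanism he calls resonance. The first of his two main open questions is whether geometric growth along a sequence always forces a nontrivial fiber, and he observes that resonance cannot be the only source of indeterminacy.

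Several parts of the picture are known. The fiber of the lognormal law contains the examples of Heyde~\cite{heyde1963} and Leipnik~\cite{leipnik1982}, and it has been described through length-biasing~\cite{pakes1992,pakes1996,lopez2009}. Multiplying a rapidly decaying Mellin transform by a trigonometric factor is a standard way to produce indeterminate moment problems~\cite{penson2010}. The closest uniqueness result is due to Kuznetsov and Pardo~\cite[Proposition~2]{kuznetsov2013}. They identify the Mellin transform of an exponential functional with any normalized zero-free solution of its recurrence whose reciprocal is $o(e^{2\pi|\Im s|})$, so the constant $2\pi$ below already appears in their work. Our methods also owe ideas to the minimal solutions of Ruijsenaars~\cite{ruijsenaars1997} and to the index of the Riemann boundary value problem~\cite{gakhov1966}.

Why is growth the wrong quantity? Multiplying a moment function by $e^{2\pi is}$ amounts to carrying the density once around the origin of the complex $x$-plane. This requires the moment function to decay along vertical lines, and that decay is recorded by the argument of the curve on those lines. Growth along the real axis does not control it.

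We attach to each curve a winding number $w\in[0,\infty]$ and prove three theorems. The monodromy theorem (Theorem~\ref{thm:monodromy}) assumes only that the curve is defined on an open interval, so it allows atoms, heavy tails and arbitrary complex zeros. It says that the fiber is trivial if $w<1$. Otherwise the fiber consists of the nonnegative sums $\sum_{|k|\le w}c_kf(t-2\pi ik)$, where $t=\log x$, the function $f$ depends only on the curve, and the coefficients obey an explicit bound. Resonance and the lattice companion of the lognormal are both instances of this one mechanism.

The frontier theorem (Theorem~\ref{thm:frontier}) shows that the count of branches is exact for the laws we call saturated. These include every law with all real moments, bounded ratio $\Leh_\mu(s+1)/\Leh_\mu(s)$ and log-concave $\log X$. Their fibers have dimension $2\lfloor w\rfloor$ whenever $w$ is not a positive integer. Every positive value of $w$ occurs among curves asymptotic to the lognormal curve at both ends, which answers the question of~\cite{ataei2026} in the negative. The universality theorem (Theorem~\ref{thm:universal}) identifies the possible shapes of a fiber: for probability laws with all real moments, they are exactly the nonempty metrizable compact convex sets.

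Section~\ref{sec:foundations} states the inequality on which the paper rests. Section~\ref{sec:monodromy} describes the fibers, Section~\ref{sec:frontier} locates the frontier, Section~\ref{sec:universality} treats universality, and Section~\ref{sec:conclusion} records what remains open. The proofs are in the Appendix.

%=====================================================================
\section{Foundations}\label{sec:foundations}
%=====================================================================

We keep the notation of~\cite{ataei2026}. A nonzero positive measure $\mu$ on $(0,\infty)$ has partition function $Z_\mu(s)=\int x^s\dd\mu$, finite for real $s$ in an interval $I_\mu$, and
\[
K_\mu=\log Z_\mu,\qquad \Leh_\mu(s)=\frac{Z_\mu(s)}{Z_\mu(s-1)},\qquad \Lambda_\mu=\log\Leh_\mu .
\]
The escort of order $\sigma$ is $\dd\mu_\sigma=x^\sigma\dd\mu/Z_\mu(\sigma)$. We write $m_\mu$ for the image of $\mu$ under $t=\log x$, and $\phi_\beta$ for the centered Gaussian density of variance $\beta$.

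The standing hypothesis is that the interior $I$ of $I_\mu$ has length greater than one, which says that the curve is defined on an open interval. Complex orders are written $s=\sigma+i\tau$, and
\[
\Sigma\eqdef\{s:\Re s\in I\},\qquad I^\flat\eqdef\{\sigma\in\R:\sigma\pm\tfrac12\in I\}.
\]
We fix $\sigma_0\in I^\flat$, taking $\sigma_0=0$ when $I=\R$. Two classical facts will be used.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item Let $\sigma\in I_\nu$, and let $H$ be holomorphic near an open real interval $J\ni\sigma$. If $Z_\nu(\sigma+i\tau)=H(\sigma+i\tau)$ for small real $\tau$, then $J\subset I_\nu$ and $Z_\nu=H$ on $J$~\cite[Theorem~7.1.1]{lukacs1970}.
\item If finite partition functions $Z_{\nu_j}$ converge at every real point to a finite positive limit, then the limit is a partition function $Z_\nu$ and $\nu_j\to\nu$ weakly~\cite{curtiss1942}.
\end{enumerate}

\begin{definition}[Fiber and solutions]
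A \emph{companion} of $\mu$ is a nonzero positive measure $\nu$ such that $\Leh_\nu$ and $\Leh_\mu$ are defined and equal on some nonempty open interval. The \emph{fiber} $\Fib(\mu)$ is the set of companions with $Z_\nu(\sigma_0)=Z_\mu(\sigma_0)$, and $\mu$ is \emph{determinate} if $\Fib(\mu)=\{\mu\}$. A \emph{solution} is a function $Z$, holomorphic on $\Sigma$ and positive on $I$, such that for some constant $C_Z$
\begin{equation}\label{eq:solution}
Z(s)=\Leh_\mu(s)Z(s-1)\ \text{ on }I\cap(I+1),\qquad |Z(s)|\le C_Z\,Z_\mu(\Re s)\ \text{ on }\Sigma .
\end{equation}
\end{definition}

The interval on which two curves are compared makes no difference.

\begin{restatable}[Companions]{lemma}{lemcompanion}\label{lem:companion}
If $\nu$ is a companion of $\mu$, then $I_\nu$ has interior $I$ and $Z_\nu$ is a solution.
\end{restatable}

The recurrence in~\eqref{eq:solution} is linear, so the fiber is convex. Its affine dimension is one less than the dimension of the linear span of the companions, and so does not depend on $\sigma_0$.

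Zeros that recur at every integer translate cancel from the curve, and we divide them out.

\begin{definition}[Core]
Let $Z$ be a solution. A point $z$ with $\Im z>0$, taken modulo $1$, is a \emph{periodic zero} of $Z$ if $\min\{\ord_{z+k}Z:k\in\Z,\ z+k\in\Sigma\}$ is positive, and this minimum is its multiplicity. With $z_j$ running over the periodic zeros according to multiplicity, put
\begin{equation}\label{eq:P}
P_Z(s)\eqdef\prod_j\bigl(1-e^{2\pi i(z_j-s)}\bigr)\bigl(1-e^{2\pi i(s-\bar z_j)}\bigr).
\end{equation}
The \emph{core} of $\mu$ is $F\eqdef Z_\mu/P_{Z_\mu}$.
\end{definition}

\begin{restatable}[Division]{proposition}{propdivision}\label{prop:division}
Let $Z$ be a solution.
\begin{enumerate}
\item The product~\eqref{eq:P} converges to an entire $1$-periodic function, positive on $\R$, and $Z/P_Z$ is holomorphic on $\Sigma$.
\item The quotient $Z/P_Z$ is a positive multiple of $F$. Hence $Z(s)=F(s)\sum_{k\in\Z}c_ke^{2\pi iks}$ with $c_{-k}=\bar c_k$.
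\item For all $\sigma\in I^\flat$ and $\tau\in\R$,
\begin{equation}\label{eq:division}
|F(\sigma+i\tau)|\sum_{k\in\Z}|c_k|e^{2\pi k\tau}\le C_Z\sqrt{Z_\mu(\sigma-\tfrac12)\,Z_\mu(\sigma+\tfrac12)} .
\end{equation}
\end{enumerate}
\end{restatable}

The first two parts are preparatory, and use the standard theory of functions of bounded type. They show that the core depends only on the curve, up to a constant, that $F(s)=\Leh_\mu(s)F(s-1)$, and that $F/Z_\mu$ lies between two positive constants on $I$. The essential part is bound~\eqref{eq:division}. Its left side adds the moduli of the terms of $Z$, so the boundedness of $Z$ on a vertical line never relies on cancellation among them. The mechanism is related to the role of order $\tfrac12$ in Wiman's minimum modulus theorem~\cite{boas1954}.

%=====================================================================
\section{Monodromy}\label{sec:monodromy}
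%=====================================================================

By bound~\eqref{eq:division}, the $k$th harmonic can occur in a solution only if the core decays like $e^{-2\pi|k\tau|}$. This suggests the following invariant, whose name is explained in Section~\ref{sec:frontier}.

\begin{definition}[Winding number]
Put $M(\sigma)\eqdef\sqrt{F(\sigma-\frac12)F(\sigma+\frac12)}$. The \emph{winding number} $w\in[0,\infty]$ of the curve is the supremum of the $a\ge0$ for which there is a constant $C_a$ with
\begin{equation}\label{eq:w}
|F(\sigma+i\tau)|\le C_a\,M(\sigma)\,e^{-2\pi a|\tau|}\qquad(\sigma\in I^\flat,\ \tau\in\R).
\end{equation}
\end{definition}

Bound~\eqref{eq:division} shows that $a=|k|$ is allowed whenever $c_k\neq0$. In particular $a=0$ is allowed, because $c_0>0$, and every solution satisfies
\begin{equation}\label{eq:degree}
c_k=0\qquad\text{for }|k|>w .
\end{equation}
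If $w>0$, the integral
\begin{equation}\label{eq:f}
f(t)\eqdef\frac1{2\pi}\int_\R F(\sigma+i\tau)\,e^{-(\sigma+i\tau)t}\dd\tau
\end{equation}
is holomorphic for $|\Im t|<2\pi w$ and, by Cauchy's theorem, independent of $\sigma\in I^\flat$. As a function of $x=e^t$ it is multivalued, with \emph{branches}
\[
f_k(t)\eqdef f(t-2\pi ik),\qquad t\in\R,\quad |k|<w .
\]
Call a sequence $(c_k)_{|k|\le w}$ with $c_{-k}=\bar c_k$ \emph{summable} if
\begin{equation}\label{eq:summable}
\sup_{\tau\in\R}\ |F(\sigma_0+i\tau)|\sum_{|k|\le w}|c_k|e^{2\pi k\tau}<\infty .
\end{equation}
If $w$ is a positive integer and some summable sequence has $c_w\ne0$, then $f_{\pm w}$ denote the boundary values of $f$ in the sense of distributions. Their existence is shown in the proof of the next theorem.

\begin{restatable}[Monodromy]{theorem}{thmmonodromy}\label{thm:monodromy}
Let $\mu$ be any measure whose Lehmer curve is defined on an open interval.
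\begin{enumerate}
\item If $w<1$, then $\mu$ is determinate. In general $\dim\Fib(\mu)\le2\lfloor w\rfloor$.
\item Let $w\ge1$. For every summable sequence the series $\sum c_kf_k$ converges in the sense of distributions. A nonzero positive Radon measure $\nu$ on $(0,\infty)$ is a companion of $\mu$ if and only if
\begin{equation}\label{eq:branches}
m_\nu=\sum_{|k|\le w}c_kf_k
\end{equation}
for a summable sequence. The sequence is unique, and $Z_\nu(s)=F(s)\sum c_ke^{2\pi iks}$.
\end{enumerate}
\end{restatable}

When $w$ is finite and not an integer, condition~\eqref{eq:summable} is automatic and the branches are real-analytic. The companions then form the cone in $\R^{2\lfloor w\rfloor+1}$ cut out by the inequalities $\sum c_kf_k(t)\ge0$, $t\in\R$, with the origin removed. When $w$ is infinite, the series can converge to a singular measure.

\begin{example}[The lognormal curve]
For $m_\mu=\phi_\beta\dd t$ one has $F(s)=e^{\beta s^2/2}$, $w=\infty$ and
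\[
f_k(t)=\phi_\beta(t)\,e^{2\pi^2k^2/\beta}\,e^{2\pi ikt/\beta}.
\]
Condition~\eqref{eq:summable} says that $c_ke^{2\pi^2k^2/\beta}$ is bounded. The theorem thus returns the known description of this fiber as $\phi_\beta$ times the positive $\beta$-periodic measures~\cite{pakes1992,pakes1996}. Heyde's densities use the branches $k=0,\pm1$. By Poisson summation, the lattice companion is proportional to the sum of all branches with $c_k=e^{-2\pi^2k^2/\beta}$.
\end{example}

The condition $w\ge1$ contains two separate requirements. The first is the growth condition of~\cite{ataei2026}, in a uniform form. The second is a condition of analyticity.

\begin{restatable}[Two obstructions]{corollary}{corobstructions}\label{cor:obstructions}
Let the Lehmer curve of $\mu$ be defined on an open interval.
\begin{enumerate}
\item If $\Leh_\mu(\sigma_j+1)/\Leh_\mu(\sigma_j)\to1$ along some sequence with $\sigma_j\pm1\in I$, then $w=0$ and $\mu$ is determinate.
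\item If $\mu$ is not determinate, then either $Z_\mu$ has a periodic zero, or $m_\mu$ has a density that extends holomorphically to $|\Im t|<2\pi$.
\end{enumerate}
\end{restatable}

For instance, if $\log X$ is compound Poisson, then $Z_\mu$ has no zeros in $\Sigma$ and $m_\mu$ has an atom. Such a law is determinate however fast its curve grows.

%=====================================================================
\section{Winding and the Frontier}\label{sec:frontier}
%=====================================================================

We say that the curve has \emph{at most geometric growth} if
\begin{equation}\label{eq:geometric}
I=\R\qquad\text{and}\qquad \eta\eqdef\sup_{s\in\R}\log\frac{\Leh_\mu(s+1)}{\Leh_\mu(s)}<\infty .
\end{equation}
In this regime $w$ can be read directly from the curve. Let $N(\sigma,\tau)$ be the number of zeros of $F$ in the rectangle $(\sigma-1,\sigma)\times(0,\tau)$. These zeros are visible in the curve. Indeed $F$ has no periodic zeros, so $\ord_zF$ is the largest order at $z$ of the quotients $F(s)/F(s+k)$, $k\in\Z$, and each quotient is a finite product of translates of $\Leh_\mu^{\pm1}$.

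For all but countably many $\sigma$, the core has no zeros on the lines $\Re s=\sigma$ and $\Re s=\sigma-1$. For those $\sigma$ let $\arg\Leh_\mu(\sigma+i\tau)$ be the continuous argument vanishing at $\tau=0$.

\begin{restatable}[Counting turns]{proposition}{propturns}\label{prop:turns}
If the curve has at most geometric growth, then
\begin{equation}\label{eq:turns}
w=\liminf_{T\to\infty}\ \inf_\sigma\ \frac1T\int_0^T\Bigl[\frac{\arg\Leh_\mu(\sigma+i\tau)}{2\pi}-N(\sigma,\tau)\Bigr]\dd\tau .
\end{equation}
\end{restatable}

A branch yields a new companion if a small multiple of its real part can be added to $m_\mu$ without destroying positivity. The natural majorant for the branches is the function that appears in Chernoff's inequality.

\begin{definition}[Saturation]
The \emph{Chernoff envelope} of $\mu$ is $E_\mu(t)\eqdef\inf_{\sigma\in I_\mu}e^{-\sigma t}Z_\mu(\sigma)$. The measure $\mu$ is \emph{saturated} if $m_\mu\ge c\,E_\mu(t)\dd t$ for some $c>0$.
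\end{definition}

Saturation is a lower bound only. It permits a singular part, and it is preserved when $\mu$ is multiplied by a function lying between two positive constants.

\begin{restatable}[Saturated laws]{proposition}{propsaturated}\label{prop:saturated}
The curve of a saturated measure has at most geometric growth. Conversely, let $X\sim\mu$ have a curve of at most geometric growth.
\begin{enumerate}
\item If $\log X$ has a log-concave density, then $\mu$ is saturated.
\item If $Y$ is independent of $X$ and $\log Y\sim(1-\varepsilon)\delta_0+\varepsilon\phi_\beta\dd t$, with $0<\varepsilon\le1$ and $\beta>0$, then the law of $XY$ is saturated.
\end{enumerate}
\end{restatable}

To separate the linear problem from the question of positivity, let $V_\mu$ be the space of real signed measures $\nu$ such that $Z_{|\nu|}/Z_\mu$ is bounded on $I$ and $Z_\nu(s)=\Leh_\mu(s)Z_\nu(s-1)$.

\begin{restatable}[Frontier]{theorem}{thmfrontier}\label{thm:frontier}
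Suppose that $w\in[0,\infty]$ is not a positive integer.
\begin{enumerate}
\item If the curve of $\mu$ has at most geometric growth, then $\dim V_\mu=2\lfloor w\rfloor+1$.
\item If $\mu$ is saturated, then
\begin{equation}\label{eq:dimension}
\dim\Fib(\mu)=2\lfloor w\rfloor .
\end{equation}
\end{enumerate}
If $w$ is a positive integer, then under the same hypotheses each dimension is at most the stated value and at least that value minus two. In particular, a saturated measure is determinate if $w<1$ and is not determinate if $w>1$.
\end{restatable}

For perturbations of the lognormal law the winding number is the width of a strip.

\begin{restatable}[Perturbed lognormals]{corollary}{corperturbed}\label{cor:perturbed}
Let $m_\mu=q\phi_1\dd t$, where $q$ lies between two positive constants and has limits at $\pm\infty$. Let $\theta^*$ be the supremum of the $\theta>0$ such that $q$ agrees almost everywhere with a bounded holomorphic function on $|\Im t|<\theta$, and put $\theta^*=0$ if there is no such $\theta$. Then $\mu$ is saturated,
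\[
\Leh_\mu(s)\sim e^{s-1/2}\quad(s\to\pm\infty),\qquad\text{and}\qquad w=\frac{\theta^*}{2\pi}.
\]
\end{restatable}

\begin{example}[Growth does not decide]\label{ex:growth}
For $a>0$ take $q(t)=1+(t^2+4\pi^2a^2)^{-1}$, so that $w=a$. All these curves are asymptotic at both ends to the same lognormal curve. The measure is determinate for $a<1$, and its fiber has dimension $2\lfloor a\rfloor$ for every non-integer $a$. Geometric growth therefore does not force a nontrivial fiber.
\end{example}

\begin{example}[On the frontier]\label{ex:critical}
Both outcomes occur at $w=1$. Take first $q(t)=1+(t^2+4\pi^2)^{-2}$. A summable sequence with $c_1\ne0$ would give $|F(i\tau)|\le Ce^{-2\pi|\tau|}$, and hence $f(i\theta)=O((2\pi-\theta)^{-1})$ as $\theta\uparrow2\pi$ by formula~\eqref{eq:f}. But $f=q\phi_1$ has a double pole at $2\pi i$, so $\mu$ is determinate. Take next $q(t)=1+(t^2+4\pi^2)^{1/2}/(t^2+100)$, which is bounded and continuous on the closed strip $|\Im t|\le2\pi$. Shifting the contour to the boundary gives $|F(i\tau)|\le Ce^{-2\pi|\tau|}$, and $|f_{\pm1}|\le Cf_0$. This fiber has dimension two.
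\end{example}

Heavy-tailed laws are not saturated, but Theorem~\ref{thm:monodromy} applies to them. In~\cite{ataei2026}, rational curves such as that of the Beta-prime law were shown to identify the law only modulo a periodic factor. For ratios of Gamma variables the answer is as follows.

\begin{restatable}[Gamma ratios]{proposition}{propgamma}\label{prop:gamma}
Let $\mu$ be the law of $\gamma_{a_1}\cdots\gamma_{a_p}/(\gamma_{b_1}\cdots\gamma_{b_r})$, where the factors are independent standard Gamma variables of the indicated shapes, $p,r\ge1$, and $\min a_i+\min b_j>1$. Then
\[
w=\frac{p+r}4,\qquad \dim\Fib(\mu)=2\Bigl\lfloor\frac{p+r-1}4\Bigr\rfloor .
\]
\end{restatable}

The Beta-prime law is thus determinate whenever its curve is defined on an open interval. With five factors the fiber is two-dimensional, although the curve is rational and has no imaginary period.

%=====================================================================
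\section{Universality}\label{sec:universality}
%=====================================================================

Beyond the frontier, a zero of the density can obstruct the branches. The first result shows that the obstruction may be complete, and that it may depend on arithmetic.

\begin{restatable}[An arithmetic dichotomy]{proposition}{proparithmetic}\label{prop:arithmetic}
For $\omega>0$ let $m_\mu=(1-\cos\omega t)\phi_1(t)\dd t$, with $\omega\notin2\pi\Z$. The curve has at most geometric growth and $w=\infty$. The measure $\mu$ is determinate if and only if $\omega/2\pi$ is irrational.
\end{restatable}

Saturation in Theorem~\ref{thm:frontier}(ii) therefore cannot be replaced by condition~\eqref{eq:geometric}. The obstructions can in fact be prescribed freely. One zero of a suitable density imposes any given linear inequality on finitely many coefficients $c_k$, and countably many inequalities can be imposed at once by placing them at widely separated orders.

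\begin{restatable}[Universality]{theorem}{thmuniversal}\label{thm:universal}
Give fibers the topology of weak convergence.
\begin{enumerate}
\item The fiber of a probability law with $I=\R$ is convex, compact and metrizable.
\item Every nonempty metrizable compact convex subset of a Hausdorff locally convex space is affinely homeomorphic to the fiber of a probability law with $I=\R$. The law can be chosen so that $\log X$ has an entire density, $w=\infty$, and $\Lambda_\mu(s)\sim4s$ as $s\to\pm\infty$.
\end{enumerate}
\end{restatable}

A segment, a triangle, a ball of any finite dimension and the Hilbert cube are all fibers. In this respect the problem differs from the Hamburger moment problem, whose solution set is either a point or infinite-dimensional~\cite{akhiezer1965}. The statement is closer in spirit to the realization of Choquet simplices as sets of invariant measures~\cite{downarowicz1991}.

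%=====================================================================
\section{Conclusion}\label{sec:conclusion}
%=====================================================================

All indeterminacy of the Lehmer transform comes from continuing one analytic function around the origin. The winding number limits how many branches are available, and positivity decides which combinations of them are measures. For saturated laws positivity removes no branch with $|k|<w$, so the frontier is one full turn of the curve. For general laws positivity can cut out any nonempty metrizable compact convex set.

Two questions remain. At a positive integer value of $w$ the dimension depends on the boundary values of $f$, as Example~\ref{ex:critical} shows, and we have no formula for it in terms of the curve. For supergeometric growth, and for heavy tails other than those of Proposition~\ref{prop:gamma}, the monodromy theorem holds, but we give no general condition under which its dimension bound is attained.

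\appendix
%=====================================================================
\section{Proofs}\label{app:proofs}
%=====================================================================

The results are restated and proved in the order of the text. The letter $C$ denotes a constant that may change from line to line.

\lemcompanion*

\begin{proof}
The interval $J=I\cap\operatorname{int}I_\nu$ has length greater than one. The quotient $G=Z_\nu/Z_\mu$ is meromorphic on the strip over $J$, and $G(s)=G(s-1)$ wherever both sides are defined, by the identity theorem. So $G$ extends to a $1$-periodic meromorphic function on $\C$, finite and positive on $\R$. Fact (A) with $H=GZ_\mu$ gives $I\subset I_\nu$ and $Z_\nu=GZ_\mu$ on $I$. Exchanging $\mu$ and $\nu$ shows that the interiors coincide. Finally $|Z_\nu(s)|\le Z_\nu(\Re s)\le(\max_\R G)\,Z_\mu(\Re s)$.
\end{proof}

\propdivision*

\begin{proof}
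We use the elementary theory of Blaschke products in a half-plane~\cite{duren1970}. Write $b_j=\Im z_j$ and
\[
P_Z^\#(\tau)=\prod_j\bigl(1+e^{2\pi(\tau-b_j)}\bigr)\bigl(1+e^{-2\pi(\tau+b_j)}\bigr).
\]

\emph{Assertion (i).} Choose $\ell>1$ with $\sigma_0\pm\ell/2\in I$. The map $v=e^{-\pi i(s-\sigma_0)/\ell}$ sends the strip $|\Re s-\sigma_0|<\ell/2$, on which $Z$ is bounded, onto the half-plane $\Re v>0$. Choose representatives with $|\Re z_j-\sigma_0|\le\frac12$. Their images satisfy $|v_j|=e^{\pi b_j/\ell}$ and $\Re v_j\ge|v_j|\cos(\pi/2\ell)$. The Blaschke condition $\sum\Re v_j/(1+|v_j|^2)<\infty$ therefore gives
\begin{equation}\label{eq:blaschke}
\sum_je^{-\pi b_j/\ell}<\infty .
\end{equation}
Hence the product~\eqref{eq:P} converges absolutely and locally uniformly. For real $s$ its paired factors are conjugate and nonzero. Since $Z(\bar s)=\overline{Z(s)}$, every zero of $P_Z$ in $\Sigma$ is a zero of $Z$ of at least the same order.

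\emph{Assertion (ii).} The quotient $Q=(Z/P_Z)/F$ extends to a $1$-periodic meromorphic function. By construction, each point of $\C$ has an integer translate in $\Sigma$ at which $F\neq0$, so $Q$ has no poles. The same holds for $Z/P_Z$, so $Q$ has no zeros. Thus $Q=e^h$ with $h$ entire, real on $\R$ and $1$-periodic.

The inequality $\log(1+x)\le2\ell x^{1/(2\ell)}$ and condition~\eqref{eq:blaschke} give $\log|P_Z(s)|\le\log P_Z^\#(\tau)\le C\cosh(\pi\tau/\ell)$, and likewise for $P_{Z_\mu}$. Fix $\ell'\in(1,\ell)$ and let $\Omega$ be the strip $|\Re s-\sigma_0|<\ell'/2$. On $\Omega$,
\[
\Re\cos\frac{\pi(s-\sigma_0)}\ell\ge\cos\frac{\pi\ell'}{2\ell}\,\cosh\frac{\pi\tau}\ell .
\]
With $D(s)=\exp(-C'\cos(\pi(s-\sigma_0)/\ell))$ and $C'$ large, it follows that
\[
Q=\frac{Z\,P_{Z_\mu}D}{Z_\mu P_ZD}
\]
is a quotient of two bounded holomorphic functions on $\Omega$ with the same zeros. Dividing both by their common Blaschke product shows that $\Re h$ is a difference of two positive harmonic functions on $\Omega$. By Harnack's inequality, a positive harmonic function on $\Re v>0$ is $O(|v|+|v|^{-1})$ in the sector $|\arg v|\le\pi/(2\ell')$. Hence $|\Re h(s)|\le Ce^{\pi|\tau|/\ell'}$ for $|\Re s-\sigma_0|\le\frac12$. If $h=\sum h_ke^{2\pi iks}$, the $k$th Fourier coefficient of $\Re h(\cdot+i\tau)$ is $h_k\cosh2\pi k\tau$. Letting $\tau\to\infty$ gives $h_k=0$ for $k\ne0$, so $Q$ is a positive constant.

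\emph{Assertion (iii).} Fix $\sigma\in I^\flat$ and let $A$ be the right side of bound~\eqref{eq:division}. Put $H(s)=Z(s)e^{-\lambda(s-\sigma)}$ with $\lambda=\Lambda_\mu(\sigma+\frac12)$. The log-convex function $C_ZZ_\mu(u)e^{-\lambda(u-\sigma)}$ equals $A$ at $u=\sigma\pm\frac12$, so $|H|\le A$ on the strip $|\Re s-\sigma|\le\frac12$. Now use the map $v=e^{-\pi i(s-\sigma)}$, which sends the interior of this strip onto $\Re v>0$ and its central line onto $v>0$.

Choose the representatives $z_j$ in the closed strip. In the variable $v$ the two kinds of factors of $P_Z$ are $1-v^2/\zeta^2$, with $\zeta$ the image of $z_j$, and $1-\zeta^2/v^2$, with $\zeta$ the image of $\bar z_j$. In both cases $\Re\zeta\ge0$. The corresponding Blaschke factor is $B_\zeta(v)=(v-\zeta)/(v+\bar\zeta)$, which is identically one if $\Re\zeta=0$. For $v>0$ we have $|v+\bar\zeta|^2=|v+\zeta|^2\ge v^2+|\zeta|^2$, and therefore
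\begin{equation}\label{eq:factor}
\begin{aligned}
\frac{|B_\zeta(v)|}{|1-v^2/\zeta^2|}&=\frac{|\zeta|^2}{|v+\zeta|^2}\le\frac1{1+|v^2/\zeta^2|},\\
\frac{|B_\zeta(v)|}{|1-\zeta^2/v^2|}&=\frac{v^2}{|v+\zeta|^2}\le\frac1{1+|\zeta^2/v^2|}.
\end{aligned}
\end{equation}
For any finite collection of factors, $|H|\le A\prod|B_\zeta|$, and $|H|=|Z|$ on the central line. Multiplying the bounds~\eqref{eq:factor} and passing to the limit gives
\[
\Bigl|\frac{Z(\sigma+i\tau)}{P_Z(\sigma+i\tau)}\Bigr|\,P_Z^\#(\tau)\le A ,
\]
first away from the zeros of $P_Z$ and then everywhere by continuity. Expanding the product~\eqref{eq:P} shows that its Fourier coefficients $a_k$ satisfy $\sum|a_k|e^{2\pi k\tau}\le P_Z^\#(\tau)$. Since $Z/P_Z=QF$ and $c_k=Qa_k$, bound~\eqref{eq:division} follows.
\end{proof}

We pass to the description of the fibers.

\thmmonodromy*

\begin{proof}
\emph{Assertion (i).} By Lemma~\ref{lem:companion}, Proposition~\ref{prop:division} and relation~\eqref{eq:degree}, every companion has $Z_\nu=F\sum_{|k|\le w}c_ke^{2\pi iks}$ with a summable sequence. The map $\nu\mapsto(c_k)$ is linear, and it is injective on the span of the companions by uniqueness of the Laplace transform. That span therefore has real dimension at most $2\lfloor w\rfloor+1$.

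\emph{Assertion (ii).} Write $s=\sigma_0+i\tau$ and use the Fourier transform $\hat g(\tau)=\int e^{i\tau t}g(t)\dd t$. By formula~\eqref{eq:f}, for $|\theta|<2\pi w$ the function $e^{\sigma_0t}f(t-i\theta)$ has Fourier transform $F(s)e^{i\theta s}$. If $w$ is an integer and a summable sequence has $c_w\ne0$, then $|F(s)|e^{2\pi w|\tau|}$ is bounded. These transforms then converge boundedly as $\theta\to\pm2\pi w$, which defines $e^{\sigma_0t}f_{\pm w}$ as tempered distributions.

Let $(c_k)$ be summable. Since $F(\sigma_0+i\tau)\ne0$ for arbitrarily large $|\tau|$, the function $B(s)=\sum c_ke^{2\pi iks}$ is entire. By condition~\eqref{eq:summable} and dominated convergence, $e^{\sigma_0t}\sum c_kf_k$ converges in the space of tempered distributions, and its Fourier transform is the bounded function $B(s)F(s)$. If $\nu$ is a companion and $(c_k)$ is its sequence from assertion (i), this is also the Fourier transform of $e^{\sigma_0t}m_\nu$. That proves identity~\eqref{eq:branches}.

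Conversely, suppose identity~\eqref{eq:branches} holds, and put $n=e^{\sigma_0t}m_\nu$. Take $\chi\in C_c^\infty(\R)$ with $\chi\ge0$ and $\chi(0)=1$. Then
\[
\int\chi(t/R)\dd n\le\frac1{2\pi}\|\hat\chi\|_1\sup_\tau|B(s)F(s)|
\]
for all $R>0$, so $n$ is finite by Fatou's lemma. Hence $Z_\nu=BF$ on the line $\Re s=\sigma_0$, and on all of $I$ by fact (A). The periodic factor $B$ cancels from the curve, so $\nu$ is a companion. The identity $B=Z_\nu/F$ gives uniqueness.
\end{proof}

\corobstructions*

\begin{proof}
\emph{Assertion (i).} The second differences $\varepsilon_j=K_\mu(\sigma_j+1)-2K_\mu(\sigma_j)+K_\mu(\sigma_j-1)$ tend to zero. By convexity, the functions
\[
H_j(s)=Z_\mu(\sigma_j+s)\,e^{-sK_\mu'(\sigma_j)}/Z_\mu(\sigma_j)
\]
satisfy $|H_j|\le e^{\varepsilon_j}$ on $|\Re s|\le1$, and $H_j(0)=1$. Montel's theorem and the maximum principle give $H_j\to1$ locally uniformly on $|\Re s|<1$. A periodic zero $z$ would give every $H_j$ a zero on the segment $[-\frac12,\frac12]+i\Im z$, so there is none and $F=Z_\mu$. Then $|F(\sigma_j+i\tau)|/M(\sigma_j)\to1$ for every $\tau$, which excludes bound~\eqref{eq:w} for each $a>0$.

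\emph{Assertion (ii).} By Theorem~\ref{thm:monodromy}, $w\ge1$. If there is no periodic zero, then $F=Z_\mu$, and Fourier inversion shows that $f$ is the density of $m_\mu$.
\end{proof}

The next proofs use a consequence of condition~\eqref{eq:geometric}. Summing unit second differences and using convexity gives, for integers $R\ge1$,
\begin{equation}\label{eq:second}
0\le K_\mu(\sigma+u)+K_\mu(\sigma-u)-2K_\mu(\sigma)\le R^2\eta\qquad(\sigma\in\R,\ |u|\le R).
\end{equation}
Since $\log F-K_\mu$ is bounded on $\R$, the three functions $M$, $F$ and $Z_\mu$ are then comparable on $\R$.

\propturns*

\begin{proof}
Let $W(\sigma,T)$ be the average in formula~\eqref{eq:turns}, and let $w'$ be the right side of that formula. We first apply Littlewood's lemma~\cite[\S3.8]{titchmarsh1939}. The function $\Phi(\tau)=\int_{\sigma-1}^\sigma\log|F(u+i\tau)|\dd u$ is continuous. Off a discrete set of heights, $-\Phi'(\tau)$ is the increment of $\arg F$ from $\sigma-1+i\tau$ to $\sigma+i\tau$. By the argument principle this increment equals $\arg\Leh_\mu(\sigma+i\tau)-2\pi N(\sigma,\tau)$. Integrating,
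\begin{equation}\label{eq:littlewood}
W(\sigma,T)=\frac1{2\pi T}\int_{\sigma-1}^\sigma\log\frac{F(u)}{|F(u+iT)|}\dd u .
\end{equation}
The right side is continuous in $\sigma$, so the infimum may be taken over all real $\sigma$. Bound~\eqref{eq:w} gives $W(\sigma,T)\ge a-C/T$, whence $w'\ge w$.

For the converse, choose $C_0\ge0$ such that $U(s)=\log|F(s)|-\log F(\Re s)-C_0$ is nonpositive on $\C$. Let $0<a<w'$. By identity~\eqref{eq:littlewood} there is $T_0>0$ such that the integral of $U$ over each horizontal unit segment at height $T\ge T_0$ is at most $-2\pi aT$. Consider a disc of integer radius $R$ centered at $\sigma+i\tau$, with $\tau\ge T_0+R$. A horizontal chord of length $l$ contains at least $l-1$ nonoverlapping unit segments. The integral of $U$ over the disc is therefore at most $-2\pi a(\tau-R)(\pi R^2-2R)$. By bound~\eqref{eq:second}, the mean of $\log F(\Re s)$ over the disc is at most $\log F(\sigma)+C_R$. Subharmonicity of $\log|F|$ now gives
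\[
\log|F(\sigma+i\tau)|\le\log F(\sigma)+C_0+C_R-2\pi a\Bigl(1-\frac2{\pi R}\Bigr)(\tau-R),
\]
uniformly in $\sigma$. Together with $U\le0$ and conjugate symmetry, this shows $w\ge a(1-2/(\pi R))$. Let $R\to\infty$ and $a\uparrow w'$.
\end{proof}

\propsaturated*

\begin{proof}
Let $\mu$ be saturated with constant $c$. Fix $\sigma\in I$, and put $t_\sigma=K_\mu'(\sigma)$ and $\psi(t)=K_\mu(\sigma)-\sigma t-\log E_\mu(t)$. The function $\psi$ is convex and nonnegative, $\psi(t_\sigma)=0$, and saturation gives $c\int e^{-\psi}\dd t\le1$. The interval $\{\psi\le1\}$ thus has length less than $R=3/c$, and convexity yields $\psi(t)\ge|t-t_\sigma|/R-1$. The function $K_\mu$ is convex and, by Fatou's lemma, lower semicontinuous, and $-\log E_\mu$ is its Legendre transform. By duality, for $|u|\le1/R$,
\[
K_\mu(\sigma+u)-K_\mu(\sigma)-ut_\sigma=\sup_t\,[u(t-t_\sigma)-\psi(t)]\le1 .
\]
As $R$ does not depend on $\sigma$, we get $I=\R$. Moreover $\E_{\mu_\sigma}\cosh((\log X-t_\sigma)/R)\le e$, so $K_\mu''\le2eR^2$, and condition~\eqref{eq:geometric} holds.

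Now assume condition~\eqref{eq:geometric}. Then $\E_{\mu_\sigma}\cosh(\log X-t_\sigma)\le e^\eta$, so the escort variances of $\log X$ are bounded. By Chebyshev's inequality there is $b>0$ such that $\mu_\sigma(|\log X-t_\sigma|\le b)\ge\frac12$ for all $\sigma$.

\emph{Assertion (i).} Let $p$ be the density of $\log X$. Outside its closed support $E_\mu=0$. At an interior point $t$ of the support, let $-\sigma$ be a supergradient of $\log p$. Then $t$ is a mode of the escort density, so $e^{\sigma t}p(t)/Z_\mu(\sigma)\ge1/(4b)$. Hence $p(t)\ge E_\mu(t)/(4b)$.

\emph{Assertion (ii).} Given $t$, choose $\sigma$ with $t_\sigma+\beta\sigma=t$. Then
\[
\frac{e^{\sigma t}(m_\mu*\phi_\beta)(t)}{Z_\mu(\sigma)e^{\beta\sigma^2/2}}=\E_{\mu_\sigma}\,\phi_\beta(t_\sigma-\log X)\ge\tfrac12\phi_\beta(b).
\]
The law of $\log XY$ dominates $\varepsilon\,m_\mu*\phi_\beta$, and $\E[(XY)^\sigma]\le Z_\mu(\sigma)e^{\beta\sigma^2/2}$. This gives saturation.
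\end{proof}

\thmfrontier*

\begin{proof}
In both parts condition~\eqref{eq:geometric} holds, by Proposition~\ref{prop:saturated}. Let $0\le\theta<2\pi w$ and insert bound~\eqref{eq:w}, with $\theta/2\pi<a<w$, into formula~\eqref{eq:f}. This gives $|f(t+iy)|\le C_\theta e^{-\sigma t}Z_\mu(\sigma)$ for $|y|\le\theta$ and every real $\sigma$. Taking the infimum over $\sigma$,
\begin{equation}\label{eq:envelope}
|f(t+iy)|\le C_\theta\,E_\mu(t)\qquad(t\in\R,\ |y|\le\theta).
\end{equation}

\emph{Assertion (i).} If $\nu\in V_\mu$ and $Z_{|\nu|}\le CZ_\mu$, then $2CZ_\mu+Z_\nu$ is a solution. By relation~\eqref{eq:degree}, $Z_\nu/F$ has only harmonics with $|k|\le w$. Hence $\dim V_\mu\le2\lfloor w\rfloor+1$, with equality for $w<1$ because $\mu\in V_\mu$. For the lower bound, note that
\[
\int e^{\sigma t}E_\mu(t)\dd t\le\int\min\bigl(e^{-t}Z_\mu(\sigma+1),e^{t}Z_\mu(\sigma-1)\bigr)\dd t\le2e^{\eta/2}Z_\mu(\sigma).
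\]
Let $d<w$ be a nonnegative integer and $c_{-k}=\bar c_k$. By bound~\eqref{eq:envelope} and Fourier inversion, $\sum_{|k|\le d}c_kf_k$ is the density, on the logarithmic scale, of an element of $V_\mu$ with partition function $F\sum c_ke^{2\pi iks}$. Thus $\dim V_\mu\ge2d+1$.

\emph{Assertion (ii).} The upper bound is Theorem~\ref{thm:monodromy}(i). By saturation and bound~\eqref{eq:envelope}, the measure $m_\mu+\sum_{|k|\le d}c_kf_k\dd t$ is positive for all sufficiently small coefficients, and so defines a companion. The companions therefore span a space of dimension at least $2d+1$, and $\dim\Fib(\mu)\ge2d$.

One may take $d=\lfloor w\rfloor$ if $w$ is finite and not an integer, $d=w-1$ if $w$ is a positive integer, and $d$ arbitrarily large if $w=\infty$. This proves all the claims.
\end{proof}

\corperturbed*

\begin{proof}
One has $Z_\mu(s)=e^{s^2/2}Q(s)$ with $Q(s)=\int q(t)\phi_1(t-s)\dd t$. For each complex $s$, dominated convergence gives $Q(s+u)\to q(\pm\infty)>0$ as $u\to\pm\infty$. This proves the asymptotic formula. It also excludes periodic zeros, so $F=Z_\mu$. Since $E_\mu(t)\le(\sup q)e^{-t^2/2}$, the measure is saturated.

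If $0<\theta<\theta^*$, shifting the contour to $\Im t=\pm\theta$ gives $|Z_\mu(\sigma+i\tau)|\le Ce^{\sigma^2/2-\theta|\tau|}$. Hence $2\pi w\ge\theta^*$. If $0<\theta<2\pi w$, then $q=f/\phi_1$ almost everywhere. This quotient is bounded on $|\Im t|\le\theta$, by bound~\eqref{eq:envelope} and the inequality $|\phi_1(t+iy)|\ge\phi_1(t)$. Hence $\theta^*\ge2\pi w$.
\end{proof}

\propgamma*

\begin{proof}
Put $\alpha=\min a_i$, $\beta=\min b_j$ and $n=p+r$. Then $I=(-\alpha,\beta)$, and $F=Z_\mu$ is proportional to the zero-free function $\prod\Gamma(a_i+s)\prod\Gamma(b_j-s)$. By Stirling's formula, for $|\tau|\ge1$ and $\sigma$ in a compact set, $|F(\sigma+i\tau)|$ is comparable to
\[
|\tau|^{\kappa(\sigma)}e^{-\pi n|\tau|/2},\qquad \kappa(\sigma)=\sum_i(a_i+\sigma-\tfrac12)+\sum_j(b_j-\sigma-\tfrac12).
\]
Hence $w=n/4$. Since $\alpha+\beta>1$, we have $\kappa(\beta)>(p-r)/2$ and $\kappa(-\alpha)>(r-p)/2$. The affine function $\kappa$ is therefore positive at the midpoint of $I$, which we take as $\sigma_0$. Consequently a summable sequence has $c_k=0$ when $|k|=n/4$, and $\dim\Fib(\mu)\le2d$ with $d=\lfloor(n-1)/4\rfloor$.

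For $|k|\le d$, move the contour in formula~\eqref{eq:f} just past the pole at $\beta$, whose order we call $l$. As $t\to\infty$ the residue gives $f_k(t)\sim Ce^{2\pi ik\beta}t^{l-1}e^{-\beta t}$, with $C\neq0$ independent of $k$. The pole at $-\alpha$ gives the analogous formula as $t\to-\infty$. The density $f_0$ is continuous and positive, so $f_k/f_0$ is bounded. Small real combinations of these branches can thus be added to $f_0$, and $\dim\Fib(\mu)\ge2d$.
\end{proof}

It remains to prove the results of Section~\ref{sec:universality}.

\proparithmetic*

\begin{proof}
Here $Z_\mu(s)=e^{s^2/2}(1-e^{-\omega^2/2}\cos\omega s)$. Its zeros have real parts in $(2\pi/\omega)\Z$, so none is periodic. Hence $F=Z_\mu$, condition~\eqref{eq:geometric} holds, and $w=\infty$. With $d_k=c_ke^{2\pi^2k^2}$, the sum of branches is $\sum c_kf_k=\phi_1\rho$, where
\begin{equation}\label{eq:rho}
\rho=\sum_kd_ke^{2\pi ikt}\bigl(1-\tfrac12e^{2\pi k\omega}e^{i\omega t}-\tfrac12e^{-2\pi k\omega}e^{-i\omega t}\bigr).
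\end{equation}

Suppose $\omega/2\pi$ is rational. All terms of series~\eqref{eq:rho} then have a common period, in which $1-\cos\omega t$ has finitely many zeros, each of them double. By counting dimensions, there is a nonzero finitely supported sequence, with $c_0=0$ and $c_{-k}=\bar c_k$, for which $\rho$ vanishes to second order at these zeros. Then $|\rho|\le C(1-\cos\omega t)$, and adding a small multiple of $\phi_1\rho$ to $m_\mu$ gives a companion not proportional to $\mu$.

Suppose $\omega/2\pi$ is irrational, and let $(c_k)$ be the sequence of a companion, so that $\rho$ is a positive measure. Condition~\eqref{eq:summable} at $\tau=2\pi|k|+\omega$ shows that $d_ke^{2\pi|k|\omega}$ is bounded. Thus series~\eqref{eq:rho} has bounded coefficients, and its frequencies are separated. Take $\chi\in C_c^\infty(\R)$ with $\chi\ge0$ and $\int\chi=1$. For a trigonometric polynomial $g$, the mean
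\[
\langle g\rangle=\lim_{R\to\infty}\frac1R\int g(t)\chi(t/R)\dd\rho
\]
may then be computed term by term. With $D_n(t)=\sum_{j=0}^{n-1}e^{ij\omega t}$, irrationality gives
\[
\bigl\langle|D_n|^2e^{-2\pi ikt}\bigr\rangle=d_k\bigl(n-(n-1)\cosh2\pi k\omega\bigr).
\]
By positivity, the modulus of this quantity is at most $\langle|D_n|^2\rangle=d_0$. Letting $n\to\infty$ gives $d_k=0$ for all $k\ne0$.
\end{proof}

\thmuniversal*

\begin{proof}
\emph{Assertion (i).} By the recurrence, all members of the fiber have the same moments of every integer order, positive or negative. The fiber is therefore tight on $(0,\infty)$, and each power $x^s$ is uniformly integrable over it. The recurrence passes to weak limits, so the fiber is compact. It is convex, and weak convergence of probability laws is metrizable.

\emph{Assertion (ii).} For a measure $\lambda$ with $I_\lambda=\R$, let $\mathcal G(\lambda)$ be the set of quotients $Z_\nu/Z_\lambda$ over its companions $\nu$. Equivalently, it is the set of $1$-periodic $G$ for which $GZ_\lambda$ is a finite partition function on $\R$.

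\emph{Step 1: the convex set as a set of periodic factors.} Let $\mathcal C$ be the given set. Countably many continuous linear functionals separate its points, so we may assume $0\in\mathcal C\subset[-1,1]^{\mathbb N}$. For $y\in\mathcal C$ put
\[
G_y(s)=1+2\sum_{k\ge1}2^{-k-2}e^{-4\pi^2k^2}y_k\sin2\pi ks=\sum_{k\in\Z}c_k(y)e^{2\pi iks},
\]
so that
\begin{equation}\label{eq:small}
G_y(0)=c_0(y)=1,\qquad\sum_{k\ne0}|c_k(y)|e^{4\pi^2k^2}\le\tfrac12 .
\end{equation}
The sequences $\xi c(y)$, with $\xi\ge0$ and $y\in\mathcal C$, form a closed convex cone in the space of sequences with $c_{-k}=\bar c_k$, under the product topology. By the Hahn--Banach theorem and the Lindel\"of property, this cone is an intersection of half-spaces $\{\ell_n\ge0\}$, $n\ge1$. Each $\ell_n$ has the form $\sum_{|j|\le d}u_jc_j$ with $u_{-j}=\bar u_j$, where $d$ and $u$ depend on $n$.

\emph{Step 2: a measure that controls the coefficients.} Let $m_{\lambda_0}=e^{-t^2}\dd t$, with partition function $Z_0(s)=\sqrt\pi e^{s^2/4}$. Its branches are $e^{-t^2}e^{4\pi^2k^2}e^{4\pi ikt}$, so bound~\eqref{eq:small} gives $G_y\in\mathcal G(\lambda_0)$. Conversely, condition~\eqref{eq:summable} at $\tau=4\pi k$ shows that the Fourier coefficients of every $G\in\mathcal G(\lambda_0)$ satisfy
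\begin{equation}\label{eq:apriori}
c_k=O(e^{-4\pi^2k^2}).
\end{equation}

\emph{Step 3: a measure for each inequality.} Consider the entire functions
\[
g(t)=(\cosh t-1)e^{-t^2/2},\qquad h(t)=2g(t)/t^2 .
\]
Both are nonnegative on $\R$, with $g(0)=0$ and $h(0)=1$. For real $t$ and integer $k$,
\[
g(t-2\pi ik)=g(t)e^{2\pi^2k^2}e^{2\pi ikt},\qquad |h(t-2\pi ik)|\le e^{2\pi^2k^2}g(t)\quad(k\ne0).
\]
Given $\ell_n$, put $p_n(t)=g(t)+\varepsilon\sum_{|j|\le d}u_jh(t+2\pi ij)$, which is real on $\R$, and let $Z_n$ be its Laplace transform. For any sequence obeying bound~\eqref{eq:apriori},
\begin{equation}\label{eq:block}
\sum_kc_k\,p_n(t-2\pi ik)=g(t)\sum_kc_ke^{2\pi^2k^2}e^{2\pi ikt}+\varepsilon\,\ell_n(c)\,h(t)+\varepsilon R(t),
\end{equation}
where $|R(t)|\le g(t)\sum_{j\ne k}|u_jc_k|e^{2\pi^2(k-j)^2}$ and the last sum is finite. By bound~\eqref{eq:small}, we can choose $\varepsilon>0$ so small that the function~\eqref{eq:block} is at least $g/4$ for all $c=c(y)$, $y\in\mathcal C$. The case $y=0$ gives $p_n\ge g/4$, so $m_{\lambda_n}=p_n\dd t$ defines a positive measure $\lambda_n$.

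The series~\eqref{eq:block} converges uniformly and is dominated by a multiple of $g+h$. Shifting contours term by term shows that its Laplace transform is $Z_n(s)\sum c_ke^{2\pi iks}$. Hence $G_y\in\mathcal G(\lambda_n)$. Conversely, let $G\in\mathcal G(\lambda_0)\cap\mathcal G(\lambda_n)$. By uniqueness of the Laplace transform, the continuous function~\eqref{eq:block} is nonnegative. Its value at $t=0$ is $\varepsilon\ell_n(c)$, so $\ell_n(c)\ge0$. We conclude that
\begin{equation}\label{eq:intersection}
\bigcap_{n\ge0}\mathcal G(\lambda_n)=\{\xi G_y:\xi>0,\ y\in\mathcal C\}.
\end{equation}

We also need bounds that are uniform in $n$. Both $|g(t+i\tau)|$ and $|h(t+i\tau)|$ are at most $2\cosh(t)e^{(\tau^2-t^2)/2}$; for $h$ this follows from $2(\cosh z-1)/z^2=\int_{-1}^1(1-|x|)e^{xz}\dd x$. Shifting the contour to $\Im t=\tau$ bounds their Laplace transforms at $\sigma+i\tau$ by $Ce^{(\sigma^2-\tau^2)/2}\cosh\sigma$. At real $\sigma$ the transform of $g$ equals $\sqrt{2\pi}e^{\sigma^2/2}(\sqrt e\cosh\sigma-1)\ge e^{\sigma^2/2}\cosh\sigma$. When choosing $\varepsilon$, require in addition that $\varepsilon\sum|u_j|e^{2\pi j\tau}\le e^{\tau^2/4}$ for all $\tau$. Then, with an absolute constant $C$ and for all $n\ge0$,
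\begin{equation}\label{eq:uniform}
\tfrac14\le Z_n(\sigma)\le Ce^{\sigma^2},\qquad |Z_n(\sigma+i\tau)|\le CZ_n(\sigma)e^{-\tau^2/4}.
\end{equation}

\emph{Step 4: gluing.} For $j\in\Z$ let $r_j=j|j|$. Choose indices $n(j)\ge0$ that take every value for infinitely many $j>0$, and put
\begin{equation}\label{eq:glue}
Z(s)=\sum_je^{4r_js-2r_j^2}Z_{n(j)}(s-r_j)=e^{2s^2}\sum_je^{-2(s-r_j)^2}Z_{n(j)}(s-r_j).
\end{equation}
Each term is the partition function of a tilted and dilated copy of some $\lambda_n$. By the bounds~\eqref{eq:uniform} the series converges, so $Z=Z_\mu$ for a finite measure $\mu$ with $I=\R$. The gaps between the $r_j$ tend to infinity, so the same bounds give, for every complex $s$,
\begin{equation}\label{eq:limit}
e^{-4r_js-2r_j^2}Z(s+r_j)-Z_{n(j)}(s)\longrightarrow0\qquad(j\to\infty).
\end{equation}

The $r_j$ are integers. Hence, if $G$ lies in every $\mathcal G(\lambda_n)$, multiplying series~\eqref{eq:glue} by $G$ gives a convergent sum of partition functions, and $G\in\mathcal G(\mu)$. Conversely, if $G\in\mathcal G(\mu)$, then $G(s)e^{-4r_js-2r_j^2}Z(s+r_j)$ is a partition function for each $j$. Let $j\to\infty$ with $n(j)=n$. Limit~\eqref{eq:limit} and fact (B) give $G\in\mathcal G(\lambda_n)$. Therefore $\mathcal G(\mu)$ is the set~\eqref{eq:intersection}.

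Normalize $\mu$ to a probability law. Its fiber consists of the laws $\nu_y$ with $Z_{\nu_y}=G_yZ_\mu$. The map $y\mapsto\nu_y$ is affine and injective, and it is continuous by fact (B). Since $\mathcal C$ is compact, it is a homeomorphism.

Finally, by limit~\eqref{eq:limit}, a periodic zero of $Z$ would be a zero of $Z_0$. So $F=Z_\mu$, and the bounds~\eqref{eq:uniform} give $|F(\sigma+i\tau)|\le CF(\sigma)e^{-\tau^2/4}\le CM(\sigma)e^{-\tau^2/4}$. Thus $w=\infty$ and the density $f$ is entire. Each real $\sigma$ is within $O(1+|\sigma|^{1/2})$ of some $r_j$, so series~\eqref{eq:glue} gives $K_\mu(\sigma)=2\sigma^2+O(1+|\sigma|)$. Convexity then yields $K_\mu'(\sigma)\sim4\sigma$, and $K_\mu'(s-1)\le\Lambda_\mu(s)\le K_\mu'(s)$ completes the proof.
\end{proof}

\end{document}
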